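# Fast-forwarding the Bak-Sneppen model on an arbitrary graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the outcome of a long Bak-Sneppen history can be sampled without generating the history. On every graph with $N$ sites, and from every initial configuration, a single processor can sample the configuration after $T$ steps, to total variation error $\epsilon$, in time polynomial in $N$, $\log T$ and $1/\epsilon$. On every connected graph the stationary state can be sampled to error $\epsilon$ in time polynomial in $N$ and $1/\epsilon$, although the dynamics may need exponential time to reach it. The algorithm builds large avalanches by reusing a small library of stored avalanches. It works because the master equation for avalanches amplifies errors only polynomially. We also prove that the laws at times $T$ and $T+1$ differ by at most $\mathrm{poly}(N,\log T)/T$. Finally, prediction with prescribed renewal numbers is shown to be P-complete in one dimension, a case left open by Machta and Li.

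## I. Introduction

The Bak-Sneppen model [1,2] assigns a fitness to each site of a graph. At every step the smallest fitness and those of its neighbors are replaced by fresh random numbers. This rule produces avalanches on many scales, and it is a standard example of self-organized criticality. Meester and Znamenski [3,4] developed a rigorous theory of these avalanches. Hénard [5] recently proved that, on large tori, the stationary fitnesses at finitely many sites become independent and uniform above a threshold. On a given finite graph, however, the stationary state is still obtained by running the dynamics, often for a very long time [6].

Machta and Li [7] asked how much of this history is logically necessary. For periodic lattices they proposed a parallel dynamics in which small avalanches are pasted into larger ones. They gave numerical evidence that it produces $T$ steps in parallel time polylogarithmic in $T$. They also showed that predicting the model from prescribed renewal numbers is P-complete in dimensions $d>1$.

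A parallel algorithm redistributes the work without reducing it, since each of the $T$ steps is still carried out by some processor. If only the outcome is wanted, one can ask whether the steps need to be carried out at all. The question matters most for the stationary state, which can lie exponentially far in the future. For the Abelian sandpile, algebraic structure provides shortcuts. The Bak-Sneppen model is irreversible and has no known structure of that kind.

In this paper we prove that the steps need not be carried out. The *total* work needed to sample the configuration at time $T$ to error $\epsilon$ is polynomial in $\log T$, the system size and $1/\epsilon$. No symmetry of the graph and no scaling hypothesis is assumed. We are not aware of an earlier polynomial bound for sampling the stationary state, even on tori.

The algorithm keeps the pasting idea of Ref. [7], but it stores each avalanche and uses it many times. Polynomially many stored avalanches then stand in for exponentially many independent ones, and the difficulty is to control the resulting error. The law of an avalanche obeys a quadratic equation on a space of exponential dimension, and simulating general quadratic systems of that size is PSPACE-complete [8]. Two features make this one tractable. Avalanches are combined by taking unions, and the equation is homogeneous. Together these bound the effect of any small error by the effect of a small rescaling of the fitness axis.

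Several ingredients come from earlier work. The master equation goes back to Maslov [9], and its graphical form is due to Meester and Znamenski [3]. Our marked steps are a ghost field, as in percolation [10]. Reuse of samples is the basis of population dynamics [11] and of recent approximate counting algorithms [12–14]. The closest analysis is that of Feng, Fu and Guo [14], who control reuse in network reliability with a martingale of predictions. The use of homogeneity to estimate an order-preserving flow is familiar from nonlinear evolution equations [15], and Sec. V uses the Ritt resolvent condition [16]. The main new ingredients are the stability estimate of Lemma 2 and the pruning argument of Lemma 6.

### Summary

Section II states the results, and Sec. III sets up the master equation. In Sec. IV we prove its stability and sample the configuration at a geometrically distributed time. In Sec. V we pass to a fixed time and to the stationary state. Section VI treats prescribed renewal numbers in one dimension, and Sec. VII contains conclusions.

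## II. Computational problem and results

Let $V$ be a set of $N\ge2$ sites. Each site $x$ has a renewal set $\Gamma(x)\subseteq V$ containing $x$. For a graph, directed or not, $\Gamma(x)$ consists of $x$ and its neighbors.

A configuration is a vector $\eta\in[0,\infty)^V$. In one step we locate the *extremal* site $x$, which has the smallest fitness, with ties broken by a fixed order. All sites of $\Gamma(x)$ then receive independent fitnesses with law $\mathrm{Exp}$, the exponential law of mean one. The map $s\mapsto1-e^{-s}$ converts this to the usual uniform convention. We write $X_t$ for the configuration after $t$ steps and $P$ for the transition kernel.

Algorithms are sequential and randomized, and time is measured in bit operations. Initial fitnesses are rational, and output fitnesses are given to a requested number of binary digits. Running times are also polynomial in these numbers of digits, which we suppress. To sample a law *to error $\epsilon$* means that the output is within $\epsilon$ of it in total variation. The symbol poly denotes a bound by a fixed polynomial that does not depend on the graph.

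**Theorem 1.** *Given any renewal sets $\Gamma$, any initial configuration $\eta$, an integer $T\ge2$ and $\epsilon\in(0,1)$, the law of $X_T$ can be sampled to error $\epsilon$ in time $\mathrm{poly}(N,\log T,1/\epsilon)$.*

**Theorem 2.** *If the graph is connected (strongly connected, if directed), its unique stationary law $\pi$ can be sampled to error $\epsilon$ in time $\mathrm{poly}(N,1/\epsilon)$. There are connected graphs and initial configurations for which $X_T$ stays at distance at least $1/2-o(1)$ from $\pi$ for all $T\le e^{N/80}$, as $N\to\infty$.*

The proof of Theorem 1 uses the following fact, which says that the model cannot serve as an accurate clock.

**Theorem 3.** *For all $\Gamma$, $\eta$ and $T\ge2$, the laws of $X_T$ and $X_{T+1}$ are at total variation distance at most $\mathrm{poly}(N,\log T)/T$.*

In the decision problem STANDARD BAK SNEPPEN of Ref. [7], the initial values and all renewal numbers are given explicitly as numbers in $[0,1]$. The question is whether a given site is below a given bound at a given time.

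**Theorem 4.** *STANDARD BAK SNEPPEN is P-complete on the one-dimensional ring.*

## III. Bak-Sneppen avalanches

### A. The avalanche hierarchy

Let $s\ge0$. An *$s$-avalanche from $x$* begins with a step that renews $\Gamma(x)$. It continues by the extremal rule as long as some site renewed during the avalanche has fitness below $s$. We call $s$ its *level*. Its *range* is the set of renewed sites, and its *duration* $S\ge1$ is the number of steps. The duration is almost surely finite, because $N$ consecutive steps with no new value below $s$ end the avalanche.

If the extremal site of a configuration is $x$ and its fitness is at least $s$, the next steps form an $s$-avalanche from $x$. Their law does not otherwise depend on the configuration.

We use two known facts, valid on any finite graph [3, Secs. 2 and 5]; see also [5, Proposition 2.1].

**(a)** At the end of an $s$-avalanche, given its sequence of extremal sites, the fitnesses on its range are independent with law $s+\mathrm{Exp}$.

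**(b)** As $s$ increases from $0$, the $s$-avalanche from $x$ grows from a single step in the following way. Each site $y$ of the current range rings at rate one, namely when $s$ reaches its fitness. At that moment the other sites of the range have independent fitnesses with law $s+\mathrm{Exp}$, and an independent $s$-avalanche from $y$ is appended.

Both hold because an $s$-avalanche learns nothing about a value above $s$ except that it exceeds $s$, and the exponential law has no memory. Symmetry of $\Gamma$ plays no role.

### B. Marked steps and the master equation

Fix $h\in(0,1/2]$ and *mark* each step independently with probability $h$. Let $\tau$ be the number of steps before the first marked one, so that $\Pr(\tau=t)=h(1-h)^t$.

Add an extra symbol $g$, and put $\bar V=V\cup\{g\}$ and $n=N+1$. The *label* of an avalanche is its range if it contains no marked step, and is $\bar V$ otherwise. When avalanches are concatenated, the new label is the union of the old ones. Let $\mu_x(s)$ be the law of the label of an $s$-avalanche from $x$.

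We work with families $\sigma=(\sigma_x)_{x\in V}$ of signed measures on the nonempty subsets of $\bar V$. The point mass at $B$ is $\delta_B$, with the convention $\delta_\emptyset=0$. By fact (b),

$$\mu'=Q(\mu,\mu),\qquad \mu_x(0)=(1-h)\delta_{\Gamma(x)}+h\delta_{\bar V},\tag{1}$$

where the prime is the derivative in $s$ and

$$Q(\sigma,\rho)_x=\sum_B\sigma_x(B)\sum_{y\in B\cap V}\sum_C\rho_y(C)\,(\delta_{B\cup C}-\delta_B).\tag{2}$$

Let $\Phi_u$ be the flow of this polynomial differential equation. It preserves nonnegativity and total masses, so it is defined for all $u\ge0$ on nonnegative families.

Write $\sigma_x[\phi]=\sum_B\sigma_x(B)\phi(B)$. Write $\sigma_x\langle A\rangle$ for the mass of the sets that meet $A$, and $\sigma_x\langle z\rangle$ when $A=\{z\}$. For $x\in V$ and $z\in\bar V$ put

$$K_{xz}(s)=\mu_x(s)\langle z\rangle,\qquad M_x(s)=K_{xg}(s).$$

Thus $M_x$ is the probability that the avalanche contains a mark. These functions are nondecreasing in $s$, with $h\le K_{xz}\le1$ and $K_{xx}=1$.

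Rare events must be known to good relative accuracy, so errors will be measured in the norm

$$\|\sigma\|_s=\max_{x\in V,\,z\in\bar V}\frac{|\sigma_x|\langle z\rangle}{K_{xz}(s)}.$$

This norm is nonincreasing in $s$, and $\|\mu(s)\|_s=1$.

### C. A triangle inequality

The first lemma is in the spirit of the comparison between avalanches and site percolation in Ref. [17]. Put

$$\lambda(s)=1+\frac2{s+h}.$$

**Lemma 1.** *For $x,y\in V$ and $z\in\bar V$ we have $K_{xy}(s)K_{yz}(s)\le\lambda(s)K_{xz}(s)$.*

*Proof.* Write Eq. (1) as $\mu_x'=\mathcal L\mu_x$, where the linear operator $\mathcal L$ is obtained by putting $\rho=\mu(s)$ in Eq. (2). For any measure $\sigma$,

$$(\mathcal L\sigma)\langle A\rangle=\sum_{w\in V}\bigl(\sigma\langle A\cup\{w\}\rangle-\sigma\langle A\rangle\bigr)\,\mu_w\langle A\rangle.$$

Fix $y$ and let $\zeta=e^{-s}\delta_{\{y\}}+(1-e^{-s})\mu_y$. Since $\mathcal L\delta_{\{y\}}=\mu_y-\delta_{\{y\}}$, we have $\zeta'=\mathcal L\zeta$.

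Let $\mu_x^y$ be the restriction of $\mu_x$ to sets containing $y$, and let $a_{xw}=\mu_x\{B:w\in B,\ y\notin B\}$. Consider the transitions in which $y$ first enters the label. They give

$$K_{xy}'=\sum_{w\in V}a_{xw}K_{wy},\qquad(\mu_x^y)'\langle A\rangle\ge(\mathcal L\mu_x^y)\langle A\rangle+\sum_{w\in V}a_{xw}\,\mu_w^y\langle A\rangle.$$

Hence the numbers $Z_x(A)=\mu_x^y\langle A\rangle-K_{xy}\,\zeta\langle A\rangle$ satisfy

$$Z_x'(A)\ge\sum_{w\in V}\bigl(Z_x(A\cup\{w\})-Z_x(A)\bigr)\mu_w\langle A\rangle+\sum_{w\in V}a_{xw}Z_w(A).$$

The off-diagonal coefficients of this finite linear system are nonnegative, and $Z\ge0$ at $s=0$. So $Z\ge0$ for all $s$. Taking $A=\{z\}$ gives

$$K_{xz}\ge(1-e^{-s})K_{xy}K_{yz}.$$

We also have $K_{xz}\ge h$. The lemma follows from $\min\{1/h,\,1/(1-e^{-s})\}\le1+\min\{1/h,1/s\}\le\lambda(s)$. ∎

Two consequences will be used repeatedly:

$$K_{xz}'\le N\lambda K_{xz},\qquad\|Q(\sigma,\rho)\|_s\le3n^2\lambda(s)\,\|\sigma\|_s\|\rho\|_s.\tag{3}$$

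The first follows from $K_{xz}'\le\sum_yK_{xy}K_{yz}$. For the second, take both norms equal to one, so that each $|\rho_y|$ has total mass at most $n$. The terms of Eq. (2) with $z\in B$ contribute at most $2NnK_{xz}$ to $|Q_x|\langle z\rangle$. Those with $z\in C\setminus B$ contribute at most $\sum_yK_{xy}K_{yz}\le N\lambda K_{xz}$. No cancellation was used, so the bound also holds when the term $-\delta_B$ is omitted.

## IV. Fast dynamics up to a random time

Fix a top level $b$, and put

$$\ell=\int_0^b\lambda(s)\,ds=b+2\ln(1+b/h),\qquad L=52n^4(b+2).$$

Both are $\mathrm{poly}(N,b,\log(1/h))$.

### A. Stability of the master equation

Call a nonnegative family $\nu$ *$\theta$-accurate at level $r$* if

$$\left|\frac{(\Phi_{t-r}\nu)_x\langle z\rangle}{K_{xz}(t)}-1\right|\le\theta\qquad\text{for all }x,\ z\text{ and }t\in[r,b].$$

Gronwall's inequality and Eq. (3) would allow errors to grow exponentially in $n^2\ell$. The next lemma replaces that bound by a polynomial.

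**Lemma 2.** *Let $\nu$ be $\frac12$-accurate at level $r$, let $t\in[r,b]$, and let $U=U(t,r)$ be the derivative of $\Phi_{t-r}$ at $\nu$. Then $\|U\sigma\|_t\le L\|\sigma\|_r$ for every signed family $\sigma$.*

*Proof.* Write $\nu(s)=\Phi_{s-r}\nu$.

*Structure of $U$.* Let $\mathcal F$ be the finite set of maps $F$ from subsets of $\bar V$ to subsets of $\bar V$ such that $F(B\cup C)=F(B)\cup F(C)$. We do not require $F(\emptyset)=\emptyset$. Define a linear operator $F_*$ on measures by

$$F_*\delta_C=\delta_{F(C)}-\delta_{F(\emptyset)}.$$

Then $(F_1\circ F_2)_*=(F_1)_*(F_2)_*$. Let $\mathcal C$ be the set of operators that send $\sigma$ to the family with components

$$\sum_{y\in V}\sum_{F\in\mathcal F}\Lambda_{xy}(F)\,F_*\sigma_y,\qquad\Lambda_{xy}(F)\ge0.\tag{4}$$

This convex cone is finitely generated, and therefore closed. It contains the identity and is closed under products.

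The linearized equation is $\sigma'=J(s)\sigma$, where $J(s)\sigma=Q(\nu(s),\sigma)+Q(\sigma,\nu(s))$. Define $F^B(C)=B\cup C$. Define $F^{y,C}(B)$ to be $B\cup C$ if $y\in B$, and $B$ otherwise. These maps lie in $\mathcal F$, and

$$(J\sigma)_x=\sum_B\nu_x(B)\sum_{y\in B\cap V}F^B_*\sigma_y+\sum_{y\in V}\sum_C\nu_y(C)\,(F^{y,C}_*-I)\sigma_x,$$

with $\nu$ evaluated at $s$. Thus $J(s)+\bar mI\in\mathcal C$, where the constant $\bar m$ is the sum of the masses of the $\nu_y$. Every term of the time-ordered exponential series for $e^{\bar m(t-r)}U$ therefore lies in $\mathcal C$. So $U$ has the form (4).

*Comparison of $\sigma$ with $\nu$.* Fix $x$ and $z$. The measure $|F_*\delta_C|$ gives mass at most $2$ to sets containing $z$. It gives them no mass unless

$$z\in F(C)\quad\text{and}\quad F(C)\ne F(\emptyset).\tag{5}$$

Let $A_F$ be the set of $v\in\bar V$ such that (5) holds for $C=\{v\}$. We claim that (5) holds exactly when $C$ meets $A_F$. One direction follows because $F$ is increasing. For the other, use $F(C)=\bigcup_{v\in C}F(\{v\})$. If $z\in F(\emptyset)$, choose $v\in C$ with $F(\{v\})\ne F(\emptyset)$. Otherwise choose $v\in C$ with $z\in F(\{v\})$.

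By accuracy, $K_{yv}(r)\le2\nu_y\langle v\rangle$. Hence

$$|\sigma_y|\langle A_F\rangle\le\|\sigma\|_r\sum_{v\in A_F}K_{yv}(r)\le2n\|\sigma\|_r\,\nu_y\langle A_F\rangle.$$

Let $\psi(B)=|B|\,\mathbf 1[z\in B]$. The difference $\psi(F(C))-\psi(F(\emptyset))$ is nonnegative, and it is at least $1$ under (5). So $\nu_y\langle A_F\rangle\le(F_*\nu_y)[\psi]$. Summing with the coefficients in (4) gives

$$|(U\sigma)_x|\langle z\rangle\le4n\|\sigma\|_r\,(U\nu)_x[\psi].\tag{6}$$

*Homogeneity.* Since $Q$ is bilinear, $\Phi_u(c\nu)=c\,\Phi_{cu}\nu$ for $c>0$. Differentiating at $c=1$ gives

$$U\nu=\nu(t)+(t-r)\,Q(\nu(t),\nu(t)).$$

We have $\|\nu(t)\|_t\le2$ and $t\lambda(t)\le b+2$. By Eq. (3), $\|U\nu\|_t\le13n^2(b+2)$. Therefore $(U\nu)_x[\psi]\le13n^3(b+2)K_{xz}(t)$, and Eq. (6) completes the proof. ∎

**Lemma 3.** *Let $\nu$ be $\frac14$-accurate at level $r$. Suppose that $\nu+\sigma\ge0$ and $\|\sigma\|_r\le1/(8L)$. Then for $t\in[r,b]$,*

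$$\|\Phi_{t-r}(\nu+\sigma)-\Phi_{t-r}\nu-U(t,r)\sigma\|_t\le3n^2L^3\ell\,\|\sigma\|_r^2.$$

*Proof.* Suppose that $\nu+c\sigma$ is $\frac12$-accurate for all $c\in[0,c_1]$, where $c_1\le1$. Integrating Lemma 2 in $c$ shows that it is $\frac38$-accurate there. By continuity it is therefore $\frac12$-accurate for all $c\in[0,1]$.

Let $U_c$ be the linearized flow along the trajectory of $\nu+c\sigma$. Variation of constants gives

$$\frac{d^2}{dc^2}\Phi_{t-r}(\nu+c\sigma)=2\int_r^tU_c(t,s)\,Q\bigl(U_c(s,r)\sigma,\,U_c(s,r)\sigma\bigr)\,ds.$$

By Lemma 2 and Eq. (3), its norm is at most $6n^2L^3\ell\|\sigma\|_r^2$. Now apply Taylor's formula. ∎

### B. Algorithm for avalanches

A *library* is a family of probability measures stored as explicit lists of weighted sets. We construct a random library $\hat\mu$ that stands in for $\mu(b)$.

Let $\alpha>0$ be small, with $\alpha N\le1$. Choose levels $0=s_0<\dots<s_m=b$. Each increment $\alpha_k=s_{k+1}-s_k$ is a power of two between $\alpha/(2\lambda(s_k))$ and $\alpha/\lambda(s_k)$, except that the last may be shorter. Within one increment $\lambda$ falls by at most a factor of two, so $m\le4\ell/\alpha+1$.

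Start from $\nu^0=\mu(0)$. To obtain $\nu^{k+1}$ from $\nu^k$, do the following for each site $x$.

1. *Paste.* List the measure
$$W_x=\sum_B\nu^k_x(B)\sum_{y\in B\cap V}\sum_C\nu^k_y(C)\,\delta_{B\cup C}.$$
2. *Group.* Assign each set $D$ in this list to its rarest element. This is the $z\in D$ with the least $W_x\langle z\rangle$, with ties broken by a fixed order. There are at most $n$ groups.
3. *Select.* From each group draw one set with probability proportional to its weight, and give it the total weight of the group. Call the resulting measure $\hat W_x$.
4. *Store.* Put $\nu^{k+1}_x(B)=(1-\alpha_k|B\cap V|)\,\nu^k_x(B)+\alpha_k\hat W_x(B)$.
5. *Round.* Round all weights down to $p$ binary digits, and put the missing mass on $\bar V$.

The output is $\hat\mu=\nu^m$. Steps 2 and 3 are a form of stratified sampling, similar to that of Karp, Luby and Madras [18].

Each $\nu^k_x$ is a probability measure on at most $2+nk$ sets, all of which contain $x$. Since $K_{xz}\ge h$, a precision $p=O(\log(nm/(h\alpha)))$ makes the rounding error at most $\alpha^2$ in norm.

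Given $\nu^k$, the mean of $\hat W$ is $W$. A selected set that contains $z$ has weight at most $W_x\langle z\rangle$, because every member of its group contains an element at least as rare as $z$. Hence

$$\hat W_x\langle z\rangle\le n\,W_x\langle z\rangle.\tag{7}$$

**Lemma 4.** *Let $0<\theta\le1/10$. One can choose $\alpha$ so that the algorithm runs in time $\mathrm{poly}(N,b,\log(1/h),1/\theta)$ and the following holds. For every $x$, every $z$ and every fixed real function $\phi$ with $|\phi(B)|\le\mathbf 1[z\in B]$,*

$$\Pr\bigl(|\hat\mu_x[\phi]-\mu_x(b)[\phi]|>\theta K_{xz}(b)\bigr)\le\theta.$$

*Proof.* Let $\kappa$ be the first $k$ for which $\nu^k$ is not $\frac14$-accurate at level $s_k$, with $\kappa=\infty$ if there is none. For $k<\min(\kappa,m)$ write

$$\nu^{k+1}-\Phi_{\alpha_k}\nu^k=\alpha_k(\hat W-W)+e_k.$$

We bound both terms in the norm at level $s_{k+1}$. By Eqs. (3) and (7), the first is at most $24n^3\alpha$.

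The term $e_k$ consists of the error of one Euler step and the rounding error. Along the trajectory $\nu(s)=\Phi_{s-s_k}\nu^k$, Eq. (3) gives

$$\|\nu\|_s\le2,\qquad\|\nu'\|_s\le12n^2\lambda(s_k),\qquad\|\nu''\|_s\le144n^4\lambda(s_k)^2.$$

So $e_k$ has norm at most $73n^4\alpha^2$.

Fix $j\le m$ and $x,z,\phi$ as in the statement. For $k\le j$ define

$$Y_k=\frac{(\Phi_{s_j-s_k}\nu^k)_x[\phi]}{K_{xz}(s_j)}.$$

This is the value that would be obtained at level $s_j$ if the evolution were exact from $s_k$ onward. In particular, $Y_0$ is the true value.

Take $\alpha\le1/(800n^4L)$. For $k<\min(\kappa,j)$ apply Lemmas 2 and 3 at the point $\Phi_{\alpha_k}\nu^k$, which is determined by $\nu^k$. They express $Y_{k+1}-Y_k$ as a sum of two terms. One has conditional mean zero and size at most $24n^3L\alpha$. The other has size $O((n^4L+n^8L^3\ell)\alpha^2)$.

There are at most $4\ell/\alpha+1$ steps. So there is an $R_0=\mathrm{poly}(n,b,\ell)$ such that the squared bounds on the first terms, and the bounds on the second terms, each sum to at most $R_0\alpha$. If $R_0\alpha\le\theta/2$, Azuma's inequality gives

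$$\Pr\bigl(|Y_{\min(\kappa,j)}-Y_0|>\theta\bigr)\le2\exp\!\left(-\frac{\theta^2}{8R_0\alpha}\right).\tag{8}$$

Apply Eq. (8) to the given $\phi$ with $j=m$. Apply it also to $\phi(B)=\mathbf 1[z\in B]$ for all $x,z,j$. These are at most $1+n^2(m+1)$ events. With $1/\alpha=\mathrm{poly}(n,b,\ell,1/\theta)$, their total probability is at most $\theta$.

Suppose that none of them occurs, but that $\kappa\le m$. The ratios that define the accuracy of $\nu^\kappa$ then lie in $[7/8,9/8]$ at every $t=s_j$ with $j\ge\kappa$. Their numerators and denominators are nondecreasing in $t$, and $K_{xz}(s_{j+1})\le e^{N\alpha}K_{xz}(s_j)$ by Eq. (3). So the ratios lie in $[3/4,5/4]$ for all $t\in[s_\kappa,b]$, contrary to the definition of $\kappa$. Thus $\kappa=\infty$, and $|Y_m-Y_0|\le\theta$ for the given $\phi$. ∎

One library has small support and need not be close to $\mu(b)$ in total variation. Lemma 4 shows, however, that a draw from a *freshly built* library has almost the right law.

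### C. Algorithm for the configuration

We next describe $X_\tau$ in terms of a short sequence of labels. The following *block dynamics* starts from the configuration $\eta$ and has two phases.

*Ascent.* Let $x$ be the extremal site, and let $s$ be the smaller of its fitness and $b$. Draw a label $B$ from $\mu_x(s)$.

- If $B=\bar V$, begin the descent with origin $x$ at level $s$.
- If $B\ne\bar V$ and $s<b$, give the sites of $B$ independent fitnesses with law $s+\mathrm{Exp}$, and repeat.
- If $B\ne\bar V$ and $s=b$, declare failure.

*Descent.* Let the level $u$ decrease continuously from $s$ to $0$. While the origin is $x$, each pair $(B,y)$ with $y\in B\subseteq V$ occurs at rate

$$\mu_x(u)(B)\,\frac{M_y(u)}{M_x(u)}\ \le\ \lambda(u)\,\frac{\mu_x(u)(B)}{K_{xy}(u)}.\tag{9}$$

The inequality is Lemma 1 with $z=g$. When the pair occurs, give $y$ the fitness $u$, give the other sites of $B$ independent fitnesses with law $u+\mathrm{Exp}$, and make $y$ the origin. At level $0$, output the configuration.

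Each set $B$ whose fitnesses are replaced, in either phase, is called a *block*. Put

$$H=N(1+b+\ell).\tag{10}$$

**Lemma 5.** *The block dynamics fails with probability at most $e^{-b}/h$. The expected number of draws below level $b$ in the ascent is at most $N(1+b)$, and the expected number of blocks is at most $H$.*

*The block dynamics can be coupled with the chain so that, unless it fails, its output is $X_\tau$ and $\tau$ is a sum of durations, one for each block. Given the run of the block dynamics, these durations are independent. For a block $B$ drawn with origin $x$ at level $s$, the duration is that of an $s$-avalanche from $x$ conditioned on having label $B$.*

*Proof.* Each draw in the ascent examines the next avalanche of the chain. If it is unmarked, fact (a) gives the configuration at its end, independently of its duration.

Suppose now that the next $s$-avalanche from $x$ is known to contain a mark. Let $u$ be the lowest level at which it contains one. Then $\Pr(u\le r)=M_x(r)/M_x(s)$ for $r\le s$. If $u=0$, the very next step is marked, and the current configuration is $X_\tau$.

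If $u>0$, then by fact (b) the avalanche begins with an unmarked avalanche of some range $B$. This is followed by a marked $u$-avalanche from some $y\in B$. The triple $(u,B,y)$ has density $\mu_x(u)(B)M_y(u)/M_x(s)$, which is the first-jump law for the rates (9).

Given this triple, the fitnesses on $B$ are as described in the descent. The duration of the first part has its conditional law given $B$, because ringing rates depend only on the range. The avalanche from $y$ is independent of both, and is conditioned only on containing a mark. We can therefore repeat the argument from $(y,u)$. This gives the coupling.

Every range contains its origin, so $M_x'\ge M_x(1-M_x)$. Hence $1-M_x(b)\le e^{-b}/h$, which bounds the failure probability.

At most $N$ draws of the ascent are triggered by initial fitnesses. By lack of memory, the others occur at rate at most $N$ per unit of level. By Eq. (9), the expected number of jumps in the descent is at most $N\ell$. ∎

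**Proposition 1.** *For $\epsilon\in(0,1)$, the law of $X_\tau$ can be sampled to error $\epsilon$ in time $\mathrm{poly}(N,\log(1/h),1/\epsilon)$.*

*Proof.* Here we treat levels and fitnesses as exact real numbers. Their rounding is dealt with in Sec. V C. Take $b=\lceil\ln(3/(h\epsilon))\rceil$.

We realize the descent by thinning. For each site $y$, generate proposals $u$ from a Poisson process of intensity $2\lambda(u)$, and process all proposals in decreasing order. At a proposal $(u,y)$ with current origin $x$, choose a set $B$ with $y\in B\subseteq V$ with probability

$$\frac{\mu_x(u)(B)\,M_y(u)}{2\lambda(u)\,M_x(u)},\tag{11}$$

and otherwise do nothing. By Eq. (9), these probabilities sum to at most $1/2$. The block dynamics is now a sequence of discrete decisions, and their expected number is at most $2H$.

For each decision, build a fresh library at the required level, and use it in place of $\mu$ and $M$. If the estimated probabilities (11) sum to more than one, do nothing.

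Consider a decision in the descent, and fix a collection $\mathcal E$ of sets $B$ with $y\in B\subseteq V$. By Lemma 4, with probability at least $1-4\theta$ the following both hold:

- The estimates of $M_x$, $M_y$ and $K_{xy}$ have relative error at most $\theta$.
- $|\hat\mu_x(\mathcal E)-\mu_x(\mathcal E)|\le\theta K_{xy}$.

Recall that $K_{xy}M_y/(2\lambda M_x)\le1/2$. On this event the estimated probabilities therefore sum to at most one, and the probability of choosing a set in $\mathcal E$ is wrong by at most

$$\frac12\left(\frac{(1+\theta)^2}{1-\theta}-1\right)\le2\theta.$$

Average over the library, and then maximize over $\mathcal E$. The decision has total variation error at most $6\theta$. For a draw in the ascent, Lemma 4 with $z=x$ gives error at most $2\theta$.

Take $\theta=\epsilon/(36H)$, and abort if more than $6H/\epsilon$ decisions are needed. Couple the algorithm with the block dynamics one decision at a time. Failure of the block dynamics, an overlong run of it, and a discrepancy between the two each have probability at most $\epsilon/3$. ∎

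## V. Fixed times and the stationary state

Repeating Proposition 1 produces the configuration at a random time that is relatively close to $T$. To reach time $T$ itself, we must show that the configuration carries no precise information about the time.

Fix $T\ge2$ and put $b=\ln(16T)$. Let $H$ be the value of Eq. (10) for $h=1/T$, which bounds its value for every $h\ge1/T$. Define

$$c_0=3n^3(b+4),\qquad\delta=\frac1{36c_0H},\qquad\gamma=\frac\delta{2^{13}H},\qquad\beta=\frac{\gamma^2}{72H}.$$

Then $1/\beta=\mathrm{poly}(N,\log T)$.

### A. Pruned avalanches

Let $\omega$ be a frequency with $1/T\le|\omega|\le\beta$, and take the marking probability to be $h=|\omega|$. Put $S_0=1/(512Hh)$. Then $S_0\ge2$ and $h\delta S_0=16\gamma$.

For an $s$-avalanche from $x$, with label $B$ and duration $S$, put

$$\varphi(B)=\mathbb E[e^{i\omega S}\mid B].$$

Call the avalanche *long* if $S\ge S_0$, and *rigid* if $|\varphi(B)|\ge1-\beta$. The label of a rigid avalanche almost determines the phase $e^{i\omega S}$.

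**Lemma 6.** *Let $x,y\in V$ and $s\le b$. The probability that an $s$-avalanche from $x$ is unmarked, long and rigid, and has $y$ in its range, is at most $K_{xy}(s)/(4H)$.*

*Proof.* Give each step an independent coin that says "delete" with probability $\delta$. Define the *pruned* version of an avalanche recursively, following fact (b).

A single step is its own pruned version. When an avalanche from a site $w$ is appended, we append its pruned version to the current pruned version if two conditions hold: $w$ lies in the current pruned range, and the coin on the first step of the appended avalanche does not say "delete". Otherwise we discard the appended avalanche.

Let $B^*$ and $S^*$ be the label and duration of the pruned version. It has three properties.

First, it consists of some of the original steps, so $B^*\subseteq B$.

Second, every step except the first begins exactly one appended avalanche. So, given the original avalanche and its marks, $S-S^*$ is at least a binomial variable with parameters $S-1$ and $\delta$.

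Third, $(B^*,S^*)$ has the law of the label and duration of a $(1-\delta)s$-avalanche from $x$. To see this, note that by fact (b) the joint laws of range and duration satisfy the analogue of Eq. (1) in which durations add. That is a differential equation in $\ell^1$ with a bounded bilinear right side, so its solutions are unique. In the pruned process, each site of the pruned range appends an independent pruned avalanche at rate $1-\delta$. Its laws therefore satisfy the same equation with the right side multiplied by $1-\delta$, which rescales the level. Marks are independent of all this.

Write $K=K_{xy}(s)$. We bound the probabilities of five events.

(i) *$y\in B$ and $B^*\ne B$.* Let $\psi(B)=|B|\,\mathbf 1[y\in B]$. By the first and third properties and Eq. (3), the probability is at most

$$\mathbb E[\psi(B)-\psi(B^*)]\le3n^3K\int_{(1-\delta)s}^s\lambda(u)\,du\le c_0\delta K.$$

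(ii) *$B^*\ne\bar V$ and $S-S^*>1/h$.* Condition on everything except the marks on the discarded steps. With probability at least $1/2$, one of those steps is marked. Then $B=\bar V$ and event (i) occurs. So the probability of (ii) is at most $2c_0\delta K$.

(iii) *$y\in B$, $S\ge S_0$ and $S-S^*<\delta S_0/4$.* By the second property and Chebyshev's inequality, the probability is at most $8K/(\delta S_0)=hK/(2\gamma)$.

(iv) *$y\in B$, $|\varphi(B)|\ge1-\beta$ and $|e^{i\omega S}-\chi(B)|\ge\gamma$*, where $\chi=\varphi/|\varphi|$. Since

$$\mathbb E\bigl[|e^{i\omega S}-\chi(B)|^2\bigm|B\bigr]=2(1-|\varphi(B)|),$$

the probability is at most $2\beta K/\gamma^2$.

(v) *Event (iv) with $(B^*,S^*)$ in place of $(B,S)$*, and with the same functions $\varphi$ and $\chi$. Whatever its state, an avalanche is unchanged between levels $(1-\delta)s$ and $s$ with probability at least $e^{-N\delta b}\ge1/2$. So the law of $(B^*,S^*)$ is at most twice that of $(B,S)$, and the probability is at most $4\beta K/\gamma^2$.

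The five bounds sum to at most

$$\left(3c_0\delta+\frac h{2\gamma}+\frac{6\beta}{\gamma^2}\right)K\le\frac K{4H}.$$

Suppose that the event in the lemma occurs and that none of (i)–(v) does. Then $B^*=B$, and $4\gamma\le|\omega|(S-S^*)\le1$. This implies $|e^{i\omega S}-e^{i\omega S^*}|\ge2\gamma$. But both phases are at distance less than $\gamma$ from $\chi(B)$, which is a contradiction. ∎

### B. Proof of Theorem 3

Let $P$ act on bounded measurable complex functions, with the supremum norm. In this subsection $\|\cdot\|$ is the operator norm and $z$ is a complex number. We bound the resolvent

$$R(z)=(I-zP)^{-1},\qquad z=(1-1/T)e^{i\omega},\quad|\omega|\le\pi.$$

Trivially $\|R(z)\|\le T$.

*Frequencies $1/T\le|\omega|\le\beta$.* Run the block dynamics with $h=|\omega|$. Each of the following has probability at most $1/16$:

- the run fails;
- it has more than $16H$ blocks;
- $\tau<1/(32h)$.

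If none of these occurs, some block is long.

The expected number of blocks that are both long and rigid is at most

$$\frac{N(1+b)+N\ell}{4H}\le\frac14.$$

For the ascent this uses Lemma 5 and Lemma 6 with $y=x$. For the descent it uses Eq. (9) and Lemma 6 for each $y$.

So with probability at least $1/2$ the run does not fail and contains a block that is not rigid. This event is determined by the run. On it, the conditional independence in Lemma 5 shows that the conditional mean of $e^{i\omega\tau}$ has modulus at most $1-\beta$.

Put $z_0=(1-h)e^{i\omega}$. For every initial configuration $\eta$ and every $f$ with $|f|\le1$, it follows that

$$|hR(z_0)f(\eta)|=\bigl|\mathbb E[e^{i\omega\tau}f(X_\tau)]\bigr|\le1-\beta/2.$$

Write $z=rz_0$, so that $0\le1-1/r\le h$. The identity

$$I-zP=r(I-z_0P)\bigl[I-(1-1/r)R(z_0)\bigr]$$

then gives $\|R(z)\|\le2/(\beta|\omega|)$.

*Frequencies $|\omega|\ge\beta$.* With probability at least $1/e$, all values drawn in the first $N$ steps are at least $N^{-2}$. In that case all fitnesses at time $N$ are at least $N^{-2}$.

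From such a configuration, the next two steps have the same extremal site with probability at least $1/(2N^2)$. Given this, the outcome of the two steps has the law of the outcome of one. Hence $P^{N+1}(\eta,\cdot)$ and $P^{N+2}(\eta,\cdot)$ share a component of mass $1/(6N^2)$.

Since $|1+z|\le2-\omega^2/10$, the operator $\Omega=\frac12(zP)^{N+1}(I+zP)$ satisfies

$$\|\Omega\|\le1-\frac{\omega^2}{120N^2}.$$

Also $I-\Omega=(I-zP)\,q(zP)$, where $q(w)=1+w+\dots+w^N+\frac12w^{N+1}$. Therefore $\|R(z)\|\le120N^2(N+2)/\omega^2$.

*Conclusion.* Put $C_1=120N^2(N+2)/\beta$. We have shown that on the whole circle

$$\|R(z)\|\le\min\{T,\ C_1/|\omega|\}.$$

We finish with the standard contour argument for the Ritt condition [16]. Since $|1-z|\le1/T+|\omega|$, we have $|1-z|\,\|R(z)\|\le1+C_1$. The identity $z(I-P)=(I-zP)-(1-z)I$ now gives

$$\|(I-P)R(z)^2\|\le2(2+C_1)\|R(z)\|.$$

The coefficient of $z^T$ in $(I-P)R(z)^2$ is $(T+1)P^T(I-P)$. Since $(1-1/T)^T\ge1/4$, Cauchy's formula yields

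$$(T+1)\,\|P^T-P^{T+1}\|\le\frac{8(2+C_1)}\pi\int_0^\pi\min\{T,C_1/\omega\}\,d\omega=O(C_1^2\log T).$$

This proves Theorem 3. ∎

### C. Proof of Theorem 1

We may assume $T\ge4$. The quantity $\|P^t-P^{t+1}\|$ is nonincreasing in $t$. By Theorem 3, it is at most $C_2/T$ for all $t\ge T/2$, where $1\le C_2=\mathrm{poly}(N,\log T)$ is explicit.

Let $k=\lceil64C_2^2/\epsilon^2\rceil$. If $k>T$, run the dynamics directly. Otherwise put $h=k/(k+T)$, and apply Proposition 1 successively $k$ times, each time to error $\epsilon/(4k)$.

To error $\epsilon/4$ this samples $X_\Sigma$, where $\Sigma$ is a sum of $k$ independent copies of $\tau$ and is independent of the chain. The mean of $\Sigma$ is $T$, and its variance is at most $2T^2/k$. So the distance between the laws of $X_\Sigma$ and $X_T$ is at most

$$\Pr(\Sigma<T/2)+\frac{C_2}T\,\mathbb E|\Sigma-T|\le\frac8k+C_2\sqrt{2/k}\le\frac\epsilon2.$$

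It remains to account for finite precision, here and in Proposition 1. Library weights have already been rounded. Outside the libraries, polynomially many real numbers are generated, as fitnesses or as proposal levels.

Given the past, each of these numbers has a density bounded by $2N(1+2/h)$, and it either lies in $[0,b]$ or is a shifted exponential. Keep $p$ binary digits of each, and let $p_0$ be the number of output digits. The chance that some comparison or output digit is left undecided is at most $2^{p_0-p}/h$ times a polynomial.

The exact decision probabilities are Lipschitz in the level, with constant $\mathrm{poly}(N,1/h)$. So each library may be built at the rounded level. A polynomial value of $p$ makes all these errors together smaller than $\epsilon/4$. ∎

### D. Proof of Theorem 2

Uniqueness of the stationary law is known for the usual model [19]. We need an explicit rate of convergence, but a very poor one is enough.

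With probability at least $e^{-N^2}$, all values drawn in the first $N$ steps are at least $1$. All fitnesses are then at least $1$. Let $x_1$ be the extremal site at that time. On an undirected graph, choose a walk $x_1,\dots,x_j$ of length $j=2N$ that visits every site, with $x_{i+1}\in\Gamma(x_i)$. On a strongly connected directed graph, $j=N^2$ suffices.

At step $i<j$, require that the new value at $x_{i+1}$ be below $1$ and that the other new values be at least $1$. At step $j$, require that all new values be at least $1$. Each requirement has probability at least $e^{-N}$, and together they force the extremal site to follow the walk. The final fitnesses are then independent with law $1+\mathrm{Exp}$.

Thus the laws $P^{N+j}(\eta,\cdot)$ have a common component of mass $e^{-N(N+j)}$. By Doeblin's theorem, $\pi$ exists and is unique, and $X_T$ is within $\epsilon/2$ of it for

$$T=(N+j)\bigl\lceil e^{N(N+j)}\ln(2/\epsilon)\bigr\rceil.$$

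Since $\log T=\mathrm{poly}(N,1/\epsilon)$, Theorem 1 gives the sampler.

For the slow example, join two cliques of $m$ sites by a path with $2m$ interior sites, so that $N=4m$. Start with fitness $0$ on the left clique and $1$ elsewhere. Call a value *low* if it is below $\ln(10/9)$, so that a fresh value is low with probability $1/10$.

The $m-1$ sites of the left clique that do not touch the path are always renewed together. Up to time $T$, one of them is low at all times, except with probability $T(0.9)^{m-1}$. While this holds, only low values are extremal.

A low value in the right half of the graph must then descend from a step in the left clique through a chain of at least $m$ low values on the path. Each value in the chain is created by the step at which its predecessor is extremal. A step creates at most three values on the path, so the expected number of chains of length $m$ from a given step is at most $(0.3)^m$.

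Hence for $T\le e^{m/20}$, with probability $1-o(1)$, the minimum over the left half is strictly smaller than the minimum over the right half. By symmetry, this event has probability at most $1/2$ under $\pi$. ∎

## VI. P-completeness of standard dynamics in one dimension

We now prove Theorem 4. In standard dynamics on the ring, each step writes the next prescribed triple of numbers on the extremal site and its two neighbors. Direct simulation shows that the problem is in P.

The gadgets of Ref. [7] move truth values through space, and in one dimension their wires cannot cross. We instead transmit a truth value as a shift of one step in the timing of distant events.

We reduce from the evaluation of circuits of NOR gates, which is P-complete [20]. Each gate has at most two distinct inputs, and a gate with no input is TRUE. The gates are listed in an order of evaluation.

A *token* is a value below $1$. All sites without a token have value $1$. Divide the ring into segments of eight sites, numbered $-1,\dots,6$, with one segment for each gate and one for each wire. Place tokens as follows.

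- In the segment of gate $w$, put a token $a_w$ at site $4$ and a token $a_w'$ at site $5$.
- For each wire $e$ entering $w$, put a token $r_e$ in the segment of $w$. Use site $2$ for the wire from the earlier gate, or for the only wire, and site $0$ for the other.
- In the segment of wire $e$, put a dummy token $d_e$ at site $0$.

The dynamics has one stage for each gate $u$. Number the wires leaving $u$ as $1,\dots,k$. Choose the values of its tokens, and further numbers $v_j<1$, so that

$$a_u<r_1<d_1<\dots<r_k<d_k<a_u'<v_1<\dots<v_k.$$

All of these are smaller than the corresponding values for later gates.

The stage begins with $2k+1$ steps. The odd steps use the triple $(1,1,1)$, and step $2j$ uses $(1,1,v_j)$. There are two cases.

- If $a_u$ is present, the first step erases both $a_u$ and $a_u'$. Step $2j$ acts at $r_j$, and step $2j+1$ acts at $d_j$.
- If $a_u$ is absent, step $2j-1$ acts at $r_j$, and step $2j$ acts at $d_j$. The last step erases $a_u'$.

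So the token $v_j$ appears just to the right of the site of $r_j$ if $a_u$ was present, and in the dummy segment otherwise.

Next, for $j=1,\dots,k$ in turn, we remove $v_j$. If $r_j$ was placed at site $0$, first use the triple $(1,1,v_j)$ twice, which moves $v_j$ two sites to the right. Then, in either case, use $(1,1,1)$.

In a dummy segment these steps affect no other token. In the segment of the gate $w$ that receives the wire, the last step acts at site $3$. It erases $a_w$ and leaves $a_w'$ intact. Steps at sites $2$ and $3$ do not touch a token at site $0$, and site $2$ is already empty when the token at site $0$ is used.

By induction, at the start of stage $w$ the token $a_w$ is present exactly when no input of $w$ is TRUE. This is the value of the NOR gate. The output of the circuit is read by asking whether the site of $a_w$, for the output gate $w$, is below $1$ at the start of its stage. The construction can be carried out in logarithmic space. ∎

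## VII. Conclusions

The outcome of $T$ Bak-Sneppen steps on any finite graph can be sampled to error $\epsilon$ with total work polynomial in $N$, $\log T$ and $1/\epsilon$. In this sense an exponential speed-up needs no parallel hardware. On connected graphs the stationary state can be sampled in polynomial time, even when the dynamics takes exponential time to produce it. A long relaxation time is therefore not evidence that this model performs a long computation.

Both halves of the proof rest on one symmetry. Thinning the avalanche hierarchy has the same effect as rescaling the fitness axis. In Lemma 2 this bounds the amplification of errors, and in Lemma 6 it prevents the configuration from recording the time precisely.

The result has limits. The degree of the polynomial is large, and we do not propose the algorithm as a practical replacement for simulation on lattices. The sampling is approximate, with cost polynomial in $1/\epsilon$. We do not know whether the stationary state of an arbitrary graph can be sampled exactly in expected polynomial time. Nor do we know whether polynomially many processors can sample it in parallel time polylogarithmic in $N$.
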